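# Thresholding Bandits with Unknown Noise: The Price of Estimating Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-aware algorithms for the fixed-budget thresholding bandit problem (TBP) try to match a learner that is told the variances. Existing guarantees need a known reward range and pay for it in the bound. We determine, up to universal constants, what is possible when only finite variances are assumed. We give an anytime algorithm, TrimT, whose budget is governed by a new explicit complexity. On every family of reward laws closed under truncation, no algorithm comes closer to the known-variance benchmark by more than a constant factor, even one designed for that family. For symmetric or moderately skewed noise, TrimT attains the benchmark. In general, adaptation has a price that is polynomial in the number of arms $K$. Not knowing the noise levels multiplies the minimax budget, in the worst case, by $\Theta(K)$ under finite variance, by $\Theta(K^{p/(2p-2)})$ under a finite $p$-th moment, and by $\Theta(\sqrt{K\log K})$ for sub-Gaussian arms. The same prices hold for best-arm and top-$m$ identification.

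## 1 Introduction

In a stochastic multi-armed bandit, a learner faces a set $\mathcal A$ of $K$ arms. Each pull of arm $i$ returns an independent reward from an unknown law $\nu_i$, with mean $r_i$ and variance $\sigma_i^2$. The learner may use everything it has seen to choose the next arm.

In pure exploration, the learner is judged only by the answer it gives once a budget of $T$ pulls is spent. The TBP asks which arms have means above a given threshold $\tau$. Formally, let $S_\tau=\{i:r_i\ge\tau\}$, and let $\hat S_\tau$ be the set recommended at time $T$. The expected loss is the probability that at least one arm is misclassified:
$$\mathbb E[\mathcal L(T)]=\mathbb P(\hat S_\tau\ne S_\tau).$$

This problem arises in screening simulated designs, machines and communication channels, where the noise can differ greatly between arms. Write $\Delta_i=|r_i-\tau|$. A learner that knows the variances reaches loss $\delta$ with a budget of order $H\log(K/\delta)$, where
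$$H=\sum_{i\in\mathcal A}\Big(1+\frac{\sigma_i^2}{\Delta_i^2}\Big).$$
Variance-aware algorithms are built on the hope that estimates can replace this knowledge. We ask when they can, and how much is lost when they cannot.

### 1.1 Related Work

For cumulative regret, Audibert et al. [2009] showed how to exploit empirical variances when the reward range is known. An unknown range or moment bound has a cost in that setting [Hadiji and Stoltz, 2023; Genalti et al., 2024]. The cost can be avoided under a kurtosis bound [Lattimore, 2017] or a sign condition on truncated means [Huang et al., 2022; Genalti et al., 2024]. Work on pure exploration falls into two settings.

*1. Fixed Budget setting:* Audibert et al. [2010] studied best-arm identification, Gabillon et al. [2011] added variance estimates, and Chen et al. [2014] treated combinatorial problems. In best-arm identification, not knowing the complexity costs a factor $\log K$ [Carpentier and Locatelli, 2016]. The best static allocation cannot be matched on all instances [Degenne, 2023; Goldberger, 2026]. Gaussian arms with unknown variances are studied by Lalitha et al. [2023] and Li and Wan [2026]. Glynn and Juneja [2015] and Kagrecha et al. [2022] identify obstacles to exponentially small error under unrestricted tails.

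*2. Fixed Confidence setting:* Here the learner must certify its answer, which is impossible without prior knowledge of the tails [Bahadur and Savage, 1956; Glynn and Juneja, 2015]. Positive results assume, for example, a known range [Lu et al., 2021] or a known moment bound [Agrawal et al., 2020].

For the TBP, the APT algorithm of Locatelli et al. [2016] adapts at constant cost to the gaps and to a sub-Gaussian constant shared by all arms. Tao et al. [2019] and Ouhamma et al. [2021] extended this approach to the expected number of errors. Mukherjee et al. [2017] introduced the variance-aware AugUCB for rewards in $[0,1]$ and asked for an anytime version.

The closest work to ours is that of Zhong et al. [2017]. Their EVT algorithm has an anytime variant and attains the complexity $\sum_i(\sigma_i^2/\Delta_i^2+1/\Delta_i)$ on $[0,1]$. They prove minimax optimality among instances sharing a value of this sum. Its second term comes from the assumed range and can exceed $H$ by an arbitrary factor.

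### 1.2 Our Contribution

We introduce a complexity $\Gamma\ge H$. Its excess over $H$ measures how easily an arm can pass for an *easy* arm on the wrong side of $\tau$ when its rare rewards fail to appear.

The TrimT algorithm reaches loss $\delta$ with budget $O(\Gamma\log(K/\delta))$ on every instance with finite variances (Theorem 1). It needs no range, moment bound, complexity or horizon. Its one tuning parameter depends only on $K$ and $\delta$, and it can be dropped for sub-Gaussian arms.

**Table 1: Budget sufficient for loss $\delta$, up to constants**

| Algorithm | Assumption | Budget |
|---|---|---|
| APT | common sub-Gaussian constant $R$ | $\sum_i R^2\Delta_i^{-2}\,\log(K\log T/\delta)$ |
| AugUCB | rewards in $[0,1]$ | $H_{\sigma,2}\log(K\log K)\log(KT/\delta)$ |
| EVT | rewards in $[0,1]$ | $\sum_i(\sigma_i^2\Delta_i^{-2}+\Delta_i^{-1})\log(KT/\delta)$ |
| TrimT | finite variances | $\Gamma\log(K/\delta)$ |
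| TrimT | finite variances, symmetric noise | $H\log(K/\delta)$ |

Here $H_{\sigma,2}\ge\max_i 1/\Delta_i$ is the complexity defined by Mukherjee et al. [2017].

Whenever $\Gamma>3H$, we prove a matching lower bound on an instance built from the same arms and their truncations (Theorem 2). It holds even for a learner that is told all $K$ laws but not their order. Consequently, one algorithm is as close to the known-variance benchmark as possible on every truncation-closed family (Corollary 1).

We then compute the minimax budget, with and without knowledge of the noise levels, for a general class of tail conditions (Theorem 3). Table 2 gives the main cases. To our knowledge, these polynomial prices have not been identified before.

**Table 2: Minimax budget divided by $\log(1/\delta)$ at complexity $h$, up to constants**

| Noise level | Levels known | Levels unknown | Largest ratio |
|---|---|---|---|
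| standard deviation | $h$ | $Kh$ | $K$ |
| $L^p$ norm, $p>2$ | $h$ | $h+Kh^{p/(2p-2)}$ | $K^{p/(2p-2)}$ |
| sub-Gaussian norm | $h$ | $h+K\sqrt{h\log h}$ | $\sqrt{K\log K}$ |
| range | $h$ | $h+K\sqrt h$ | $\sqrt K$ |

The upper and lower bounds match for $\delta\le1/(16K)$. We have not optimized the constants.

Section 2 describes the algorithm, and Section 3 contains the theorems and proofs. Section 4 works through six examples, and Section 5 concludes.

## 2 Trimmed-t Algorithm

**Notation and assumptions:** Every arm has finite variance and mean different from $\tau$. For a generic law $\nu$ and $X\sim\nu$, we write $Y=X-\tau$, and we use $r$, $\sigma^2$ and $\Delta$ for its mean, variance and gap. The number of pulls of arm $i$ up to time $t$ is $n_i(t)$. The letters $c,C$ denote universal positive constants, and $\asymp$ means equality up to such constants.

For $y\in\mathbb R^n$, the self-normalized sum is
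$$Z(y)=\frac{\sum_j y_j}{\|y\|_2},\qquad Z(0)=0.$$
Fix an integer $\ell\ge0$. To *trim* a vector is to replace its $\ell$ entries of largest absolute value by zeros. Ties are broken by position, and all entries are replaced if $n\le\ell$. Let $Z_{i,n}$ be the value of $Z$ on the trimmed vector of the first $n$ observations of $Y$ from arm $i$. Put $Z_{i,0}=0$ and $Z_i(t)=Z_{i,n_i(t)}$.

**The Algorithm:** TrimT spreads half of its pulls evenly. It gives the other half to the arm whose statistic is currently least significant. It never eliminates an arm, since apparently conclusive evidence may be overturned by a rare reward.

> **Algorithm 1: TrimT**
>
> **Input:** threshold $\tau$; trimming level $\ell\ge0$.
>
> **For** $t=1,2,\dots$
>
> - If $t$ is odd, pull the next arm in cyclic order.
> - If $t$ is even, pull an arm in $\arg\min_i|Z_i(t-1)|$.
>
> **Output at any time $T$:** choose an integer $t^*\in[T/2,T]$ maximizing $\min_i|Z_i(t^*)|$, and return $\hat S_\tau=\{i:Z_i(t^*)>0\}$.

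The minimum-index rule comes from APT, and EVT uses it with a variance normalization. Recommending at the time of the largest minimum index follows Ouhamma et al. [2021]. Self-normalization [Shao, 1997] and trimming [Lugosi and Mendelson, 2021] are classical tools for unknown tails.

## 3 Theoretical Results

We begin with the problem complexity. Let $V(\nu)=\mathbb EY^2/\Delta^2=1+\sigma^2/\Delta^2$, so that $H=\sum_iV(\nu_i)\ge K$.

For $u\ge0$, put $\varepsilon(u)=\mathbb P(|Y|>u)$. The *truncation* $\nu^u$ is the conditional law of $X$ given $|Y|\le u$. We call $u$ *misleading* for $\nu$ if $\varepsilon(u)\le1/2$ and the means of $\nu$ and $\nu^u$ lie strictly on opposite sides of $\tau$. With $\sup\emptyset=0$, define
$$D(\nu,h)=\sup_{u\text{ misleading}}\frac{\min\{K,\ h/V(\nu^u)\}}{\varepsilon(u)},\qquad \Gamma(h)=h+\max_iD(\nu_i,h),\qquad\Gamma=\Gamma(H).$$
The numerator counts the copies of $\nu^u$ that fit in an instance of complexity $h$. To find $\nu$ among them, the learner must pull each about $1/\varepsilon(u)$ times.

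If $u$ is misleading, then $\Delta\le\mathbb E[|Y|;|Y|>u]\le\sqrt{\varepsilon(u)\,\mathbb EY^2}$. Therefore
$$1/\varepsilon(u)\le V(\nu),\tag{1}$$
and $H\le\Gamma\le(K+1)H$.

We use two standard inequalities.

- *Chernoff.* Let $S$ be a sum of independent $[0,1]$ variables. If $\mathbb ES\le M$, then $\mathbb P(S\ge2M)\le e^{-M/3}$. Also, $\mathbb P(S\le\mathbb ES/2)\le e^{-\mathbb ES/8}$.
- *Maximal Bernstein.* Take independent centered variables, each at most $\beta$, with total variance at most $v$. The probability that some partial sum exceeds $x$ is at most $\exp(-x^2/(2v+2\beta x/3))$.

**Theorem 1.** *TrimT satisfies the following on every instance.*

*(a) Let $\delta\in(0,1)$ and $\ell=\lceil6\log(20K^2/\delta)\rceil$. Then $\mathbb E[\mathcal L(T)]\le\delta$ for every $T\ge2^{21}\,\Gamma\ell$.*

*(b) Let $\ell=0$. Suppose that the numbers $a_i>0$ satisfy*
$$\mathbb E_{\nu_i}\exp\Big(\frac{Y^2}{a_i^2\Delta_i^2}\Big)\le1+\frac1{a_i},\tag{2}$$
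*and put $h=\sum_ia_i$. Then, for every $T$,*
$$\mathbb E[\mathcal L(T)]\le20K^2\exp\Big(-\frac{T}{2^{22}\,\Gamma(h)}\Big).$$

*Proof.* The proof has three modules. The first shows that strong evidence of the wrong sign requires a misleading level. The second shows that correct evidence accumulates at a rate set by the variance. The third combines them with the sampling rule.

We repeatedly use the following observation. Suppose that $y'$ is obtained from $y$ by moving at most $k$ coordinates towards zero, without crossing it, and that $Z(y)>\sqrt k$. By Cauchy–Schwarz,
$$\sum_jy'_j\ge(Z(y)-\sqrt k)\|y\|_2>0.$$
Since $\|y'\|_2\le\|y\|_2$, it follows that
$$Z(y')\ge Z(y)-\sqrt k.\tag{3}$$
The same holds with all signs reversed.

In the first two modules we fix an arm and drop its index. By symmetry we assume $\mathbb EY=\Delta>0$. To *clip at $u$* means to project onto $[-u,u]$.

**False Evidence:** Let $\Lambda>0$, $z$ and an integer $N$ satisfy $\Lambda\ge4\ell$, $N\ge2\Lambda$ and $z\ge2^{10}\Lambda$. Suppose that no misleading $u$ satisfies
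$$\varepsilon(u)\le\Lambda/N\quad\text{and}\quad V(\nu^u)\le2^{10}N/z.\tag{4}$$
We claim that
$$\mathbb P\big(\exists n\in[N,2N]:Z_n\le-\sqrt z\big)\le3e^{-\Lambda/8}.\tag{5}$$

Let $u=\inf\{x\ge0:\varepsilon(x)\le\Lambda/N\}$, so that $\varepsilon(u)\le\Lambda/N\le\mathbb P(|Y|\ge u)$. Let $W_j$ be $Y_j$ clipped at $u$, and put $\mu=\mathbb EW_1$ and $q=\mathbb EW_1^2$. Then
$$u^2\le qN/\Lambda.\tag{6}$$
Each of the following statements fails with probability at most $e^{-\Lambda/8}$.

- At most $4\Lambda$ of $Y_1,\dots,Y_{2N}$ exceed $u$ in absolute value. This is Chernoff's inequality with $M=2\Lambda$.
- We have $\sum_{j\le N}W_j^2\ge Nq/2$. This is Chernoff's inequality for $W_j^2/u^2$, together with (6).
- We have $\sum_{j\le n}W_j\ge n\mu-\sqrt{Nq\Lambda}$ for all $n\le2N$. By (6), Bernstein's inequality with $v=2Nq$ and $\beta=2u$ bounds the failure probability by $e^{-3\Lambda/16}$.

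The last two statements are trivial when $u=0$.

Assume that all three hold and that $Z_n\le-\sqrt z$ for some $n\in[N,2N]$. Let $w'$ be the trimmed vector clipped at $u$. By (3),
$$Z(w')\le-\sqrt z+2\sqrt\Lambda\le-\sqrt z/2.$$
In particular $u>0$, and hence $q>0$.

The vector $w'$ is $(W_1,\dots,W_n)$ with at most $\ell\le\Lambda/4$ entries set to zero. By (6), $\|w'\|_2^2\ge Nq/2-\ell u^2\ge Nq/4$ and $\ell u\le\frac14\sqrt{Nq\Lambda}$. Consequently,
$$n\mu\le\sum_jw'_j+\ell u+\sqrt{Nq\Lambda}\le-\tfrac14\sqrt{zNq}+\tfrac54\sqrt{Nq\Lambda}\le-\tfrac18\sqrt{zNq}.$$
As $n\le2N$, this gives $\mu\le-\frac1{16}\sqrt{zq/N}$. Passing from clipping to truncation,
$$\mathbb E[Y;|Y|\le u]\le\mu+u\,\varepsilon(u)\le\mu+\sqrt{q\Lambda/N}\le-\tfrac1{32}\sqrt{zq/N}.$$
Thus $u$ is misleading, and
$$V(\nu^u)=\frac{(1-\varepsilon(u))\,\mathbb E[Y^2;|Y|\le u]}{\mathbb E[Y;|Y|\le u]^2}\le\frac{2^{10}N}z.$$
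So $u$ satisfies (4). This contradiction proves (5).

**Growth of Evidence:** In case (a), put $a=V(\nu)$. In case (b), let $a$ satisfy (2), which forces $a\ge V(\nu)$ because $e^x\ge1+x$. We claim that, if $z\ge7\ell$ and $N\ge16az$, then
$$\mathbb P\big(\exists n\in[N,2N]:Z_n<\sqrt z\big)\le\begin{cases}2e^{-\ell/6}&\text{in case (a),}\\2e^{-z}&\text{in case (b).}\end{cases}\tag{7}$$

In case (a), let $s^2=\mathbb EY^2$, and now let $W_j$ be $Y_j$ clipped at $u=2s\sqrt{N/\ell}$. The sum $\sum_{j\le2N}W_j^2/u^2$ has mean at most $\ell/2$. It is therefore at most $\ell$, except with probability $e^{-\ell/6}$. On this event $\sum_{j\le2N}W_j^2\le4Ns^2$, and at most $\ell$ observations are changed by clipping.

Since $(|y|-u)_+\le y^2/(4u)$, we have $\mathbb EW_1\ge\Delta-s^2/(4u)$. Apply Bernstein's inequality with $v=2Ns^2$, $\beta=2u$ and $x=2s\sqrt{N\ell}$. Except with probability $e^{-3\ell/7}$,
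$$\sum_{j\le n}W_j\ge N\Delta-3s\sqrt{N\ell}\qquad\text{for all }n\in[N,2N].$$
On both events, $Z(W_1,\dots,W_n)\ge\frac12\sqrt{N/a}-\frac32\sqrt\ell$.

Trimming removes every observation changed by clipping. So the trimmed vector is $(W_1,\dots,W_n)$ with at most $\ell$ entries set to zero. By (3),
$$Z_n\ge2\sqrt z-\tfrac52\sqrt\ell\ge\sqrt z.$$

In case (b), let $U_j=Y_j/(a\Delta)$. Then $\mathbb EU_1=1/a$ and $\mathbb Ee^{U_1^2}\le1+1/a$. The inequality $e^x\le x+e^{x^2}$ and Jensen's inequality give $\mathbb Ee^{-U_1/4}\le1-3/(16a)$. Hence
$$\exp\Big(\sum_{j\le n}U_j^2-\frac na\Big)\qquad\text{and}\qquad\exp\Big(\frac{3n}{16a}-\frac14\sum_{j\le n}U_j\Big)$$
are nonnegative supermartingales starting at one. By Ville's maximal inequality, both stay below $e^{N/(16a)}$, except with probability $2e^{-N/(16a)}\le2e^{-z}$.

On that event, every $n\ge N$ satisfies $\sum_{j\le n}U_j^2\le2n/a$ and $\sum_{j\le n}U_j\ge n/(2a)$. Thus $Z_n\ge\sqrt{n/(8a)}\ge\sqrt z$, which proves (7).

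**Favourable Event:** Let $h=\sum_ia_i\ge K$, which equals $H$ in case (a). Set
$$z=\frac T{2^8h},\qquad\Lambda=\frac T{2^{19}\,\Gamma(h)},\qquad N_0=\Big\lfloor\frac T{4K}\Big\rfloor.$$
In case (a), the assumption on $T$ gives $\Lambda\ge4\ell$. In case (b), we may assume $\Lambda\ge1$, since the bound is otherwise trivial. In both cases $z\ge2^{11}\Lambda\ge7\ell$ and $N_0\ge T/(8K)\ge2\Lambda$.

Consider the scales $N\in\{N_0,2N_0,4N_0,\dots\}$ with $N\le T$. There are at most $\log_2(16K)\le4K$ of them. Suppose that a misleading level of arm $i$ satisfied (4) at one of these scales. Then $K\ge T/(8N)$ and $h/V(\nu_i^u)\ge T/(2^{18}N)$, so
$$D(\nu_i,h)\ge\frac T{2^{18}N}\cdot\frac N\Lambda=2\Gamma(h),$$
which is impossible.

Thus (5) applies to every arm at every scale, and (7) applies whenever $N\ge16a_iz$. Let $\xi$ be the event that none of these failures occurs. By a union bound, $\mathbb P(\xi^c)\le20K^2e^{-\ell/6}\le\delta$ in case (a), and $\mathbb P(\xi^c)\le20K^2e^{-\Lambda/8}$ in case (b).

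At every time $t\in[T/2,T]$, the cyclic pulls ensure $n_i(t)\ge N_0$. On $\xi$, the following therefore hold at all such times:

- If $|Z_i(t)|\ge\sqrt z$, then $Z_i(t)$ has the sign of $r_i-\tau$.
- If $|Z_i(t)|<\sqrt z$, then $1\le n_i(t)<32a_iz$.

Suppose that $\min_i|Z_i(t)|<\sqrt z$ throughout $[T/2,T]$. By the second statement, the even steps in $[T/2+1,T]$ then number at most $\sum_i32a_iz=T/8$. But there are at least $T/4-2>T/8$ of them. Hence $\min_i|Z_i(t^*)|\ge\sqrt z$, and the first statement gives $\hat S_\tau=S_\tau$. ∎

Our lower bounds rest on the next lemma. The idea of hiding a mean in a rare event goes back to Bahadur and Savage [1956]. Dang et al. [2023] use truncations of a given law to study optimality in mean estimation.

**Lemma 1.** *Let $\nu\ge(1-\varepsilon)\nu'$ as measures, where $\varepsilon\le1/2$. Let $P_0$ be an instance in which $k\ge2$ designated arms have law $\nu'$. Form $P_j$ by giving the $j$-th designated arm the law $\nu$. If $P_1,\dots,P_k$ have distinct correct answers, then every algorithm with budget $T$ errs on one of them with probability at least $\frac14\exp(-12\varepsilon T/k)$.*

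*Proof.* Run the algorithm on $P_0$. At most one of the $k$ answers has probability above $1/2$. At least $k/2$ indices remain, so one of them, say $j$, has $\mathbb E_0[n_j(T)]\le2T/k$.

Let $E$ be the event that $n_j(T)\le8T/k$ and the output is wrong for $P_j$. By Markov's inequality, $\mathbb P_0(E)\ge1/4$.

Under $P_j$, generate each reward of arm $j$ from a mixture whose component $\nu'$ has weight $1-\varepsilon$. The first $\lfloor8T/k\rfloor$ rewards all come from that component with probability at least $(1-\varepsilon)^{8T/k}\ge e^{-12\varepsilon T/k}$. Conditionally on this, $E$ has the same probability as under $P_0$. ∎

**Theorem 2.** *Take any instance with $\Gamma>3H$. One can replace some of its arms by a truncation of one of them, obtaining an instance with $\sum_iV(\nu'_i)\le2H$, so that every algorithm satisfies*
$$\mathbb E[\mathcal L(T)]\ge\tfrac14\exp(-72\,T/\Gamma)$$
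*on some permutation of the new instance.*

*Proof.* Put $D=\Gamma-H>2H$. Choose an arm $i$ and a misleading level $u$ such that $x=\min\{K,H/V(\nu_i^u)\}$ satisfies
$$x/\varepsilon(u)>\max\{2H,D/2\}.$$
By (1), $1/\varepsilon(u)\le H$, so $x>2$. Let $k=\lfloor x\rfloor\ge2$. Then $k/\varepsilon(u)\ge D/4\ge\Gamma/6$.

Replace $k-1$ arms other than $i$ by $\nu_i^u$. This adds at most $kV(\nu_i^u)\le H$ to the complexity. Moving $\nu_i$ among these $k$ positions gives permutations with distinct correct answers. Lemma 1 with $\nu=\nu_i$ and $\nu'=\nu_i^u$ completes the proof. ∎

Call a family $\mathcal D$ of laws *truncation-closed* if $\nu^u\in\mathcal D$ whenever $\nu\in\mathcal D$ and $u$ is misleading for $\nu$. Let $T^*(\mathcal D,h,\delta)$ be the smallest budget at which some algorithm has loss at most $\delta$ on all $K$-armed instances from $\mathcal D$ with $H\le h$. That algorithm may know $\mathcal D$, $h$ and $\delta$.

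**Corollary 1.** *Let $\delta\le1/(16K)$, and choose $\ell$ as in Theorem 1(a). For every truncation-closed $\mathcal D$ and every $h$, TrimT has loss at most $\delta$ on all instances from $\mathcal D$ with $H\le h$, once*
$$T\ge C\max\{h\log(1/\delta),\ T^*(\mathcal D,2h,\delta)\}.$$

*Proof.* Fix such an instance. Either $\Gamma\le3h$, or Theorem 2 gives $\Gamma\log(1/(4\delta))\le72\,T^*(\mathcal D,2h,\delta)$. Both $\ell$ and $\log(1/(4\delta))$ are of order $\log(1/\delta)$, so Theorem 1(a) applies. ∎

In particular, suppose that some algorithm comes within a factor $\rho\ge1$ of the benchmark $H\log(1/\delta)$ throughout $\mathcal D$. Then TrimT comes within $C\rho$ without knowing $\mathcal D$.

We next compute the price of adaptation under general tail conditions. Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $\Phi(0)=0$ and $\Phi(1)=1$. Define the *noise level* of an arm and the corresponding complexity by
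$$R=\inf\Big\{x>0:\mathbb E\,\Phi\big((X-r)^2/x^2\big)\le1\Big\},\qquad H_\Phi=\sum_i\Big(1+\frac{R_i^2}{\Delta_i^2}\Big).$$
Jensen's inequality gives $\sigma\le R$.

Let $f(x)=x^2/\Phi^{-1}(x)$ for $x\ge1$, and let $b$ be its inverse. Since $\Phi^{-1}$ is concave, for $\lambda\ge1$ we have
$$f(\lambda x)\ge\lambda f(x),\qquad f(x)\le x^2,\qquad b(\lambda h)\le\lambda b(h),\qquad b(h)\ge\sqrt h.\tag{8}$$
For an event $E$ of probability at most $\varepsilon\le1$, conditional Jensen's inequality and the monotonicity of $f$ give
$$\mathbb E[|X-r|;E]\le R/\sqrt{f(1/\varepsilon)}.\tag{9}$$

The choice $\Phi(x)=x^{p/2}$ gives the $L^p$ norm and $b(h)=h^{p/(2p-2)}$. The choice $\Phi(x)=2^x-1$ gives the sub-Gaussian norm and $b(h)\asymp\sqrt{h\log(2h)}$. The arguments below also cover $R=\operatorname{ess\,sup}|X-r|$, with $f(x)=x^2$.

We treat the TBP together with *top-$m$ identification*, which asks for the $m$ arms with the largest means. There we assume that the ordered means satisfy $r_{(m)}>r_{(m+1)}$. The gap $\Delta_i$ is $r_i-r_{(m+1)}$ for a top arm and $r_{(m)}-r_i$ for any other arm.

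Let $T_{\rm unknown}$ be the smallest budget at which some algorithm has error at most $\delta$ on every instance with $H_\Phi\le h$. Let $T_{\rm known}$ be the same quantity for algorithms that are told $R_1,\dots,R_K$. Both kinds of algorithm may know $\Phi$, $h$ and $\delta$.

**Theorem 3.** *Let $K\ge4$, $h\ge16K$ and $\delta\le1/(16K)$. For the TBP, and for top-$m$ identification with $1\le m\le K/2$,*
$$T_{\rm known}\asymp h\log(1/\delta),\qquad T_{\rm unknown}\asymp\big(h+K\,b(h)\big)\log(1/\delta).$$
*The constants do not depend on $\Phi$. The lower bounds hold even for rewards known to lie in $[0,1]$, provided $\tau\in(0,1)$ in the TBP.*

By (8), $1+Kb(h)/h$ is largest at $h=16K$, where it has order $b(K)$. This gives Table 2.

*Proof.* We prove the lower bounds first and then give the algorithms.

**Lower Bounds:** Fix a small $\eta>0$. In the TBP, call all $k=K$ positions *free*. For top-$m$, take $\tau=1/2$, place $m-1$ constant arms at $\tau+2\eta$ and one at $\tau$, and call the other $k=K-m$ positions free. In both cases $k\ge K/2\ge2$. Every free position holds the constant $\tau-\eta$, except for one special arm.

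First, let the special arm have $Y\in\{-\eta,\eta\}$, with mean $\theta\eta$ or $-\theta\eta$, where $\theta^2=8/h\le1/8$. The two resulting instances have different answers and the same noise levels. Since $R\le2\eta$, both satisfy $H_\Phi\le K+h/2\le h$.

The Kullback–Leibler divergence per pull is at most $\theta\log\frac{1+\theta}{1-\theta}\le32/h$. The Bretagnolle–Huber inequality says that the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$. Hence
$$T_{\rm unknown}\ge T_{\rm known}\ge\frac h{32}\log\frac1{4\delta}.$$

Next, put $1/\varepsilon=b(h/16)\ge2$, and let the special arm have
$$Y=\begin{cases}-\eta&\text{with probability }1-\varepsilon,\\(2/\varepsilon-1)\eta&\text{with probability }\varepsilon.\end{cases}\tag{10}$$
Its mean is $\tau+\eta$ and its gap is $\eta$. With $x^2=8\eta^2f(1/\varepsilon)$, convexity gives
$$\mathbb E\,\Phi\big((X-r)^2/x^2\big)\le\Phi(\tfrac12)+\varepsilon\,\Phi\big(\tfrac12\Phi^{-1}(1/\varepsilon)\big)\le1.$$
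So $R\le x$, which is also immediate when $R$ is the essential supremum. Therefore $H_\Phi\le K+8f(1/\varepsilon)\le h$.

Apply Lemma 1 to the free positions, with $\nu'$ the point mass at $\tau-\eta$. By (8),
$$T_{\rm unknown}\ge\frac k{12\varepsilon}\log\frac1{4\delta}\ge\frac{K\,b(h)}{384}\log\frac1{4\delta}.$$
For small enough $\eta$, all these rewards lie in $[0,1]$.

**Thresholding with Unknown Levels:** Suppose that $\mathbb EY=\Delta>0$ and that $u$ is misleading. Then $\mathbb E[Y-\Delta;|Y|\le u]<-\Delta/2$, and so $\mathbb E[Y-\Delta;|Y|>u]>\Delta/2$. By (9) and (8),
$$f(1/\varepsilon(u))\le4R^2/\Delta^2\le4h,\qquad\text{so}\qquad1/\varepsilon(u)\le4b(h).\tag{11}$$
The case of a negative mean is symmetric. Thus $\Gamma\le h+4Kb(h)$, and Theorem 1(a) gives the upper bound.

**An Elimination Routine:** The remaining upper bounds use a standard accept–reject scheme. Put $n_0=\lfloor T/(4K)\rfloor$. Suppose that there are numbers $\tilde r_i$ with $|\tilde r_i-r_i|\le\Delta_i/4$. Suppose also that, for each $n\in\{n_0,2n_0,4n_0,\dots\}$ with $n\le T$, a fresh sample of size $n$ yields an interval that contains $\tilde r_i$ and has length at most $w_i/\sqrt n$.

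Start each arm with sample size $n_0$. Settle arms one at a time by the following rules.

- In the TBP, settle an arm when its interval excludes $\tau$.
- For top-$m$, suppose that $K'$ arms are unsettled and $m'$ places remain. Accept an arm whose interval lies strictly above those of $K'-m'$ unsettled arms. Reject an arm whose interval lies strictly below those of $m'$ unsettled arms.

When no rule applies, take the unsettled arm with the longest interval and draw a fresh sample of twice its current size.

For arms $i,j$ in opposite classes of the top-$m$ problem, $|r_i-r_j|\ge\max\{\Delta_i,\Delta_j\}$. So $\tilde r_i$ and $\tilde r_j$ are in the correct order and at least $\Delta_i/2$ apart. In the TBP, $\tilde r_i$ is on the correct side of $\tau$, at distance at least $3\Delta_i/4$. Hence all decisions are correct.

If the longest unsettled interval belonged to arm $i$ and were shorter than $\Delta_i/4$, these separations would settle arm $i$. So its sample size is doubled only from values $n\le16w_i^2/\Delta_i^2$. The routine therefore finishes within
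$$Kn_0+64\sum_iw_i^2/\Delta_i^2\tag{12}$$
pulls, provided this number is at most $T$.

Below we take $\ell=\lceil C\log(1/\delta)\rceil$. There are at most $4K^2$ pairs of an arm and a sample size. Failure probabilities of order $e^{-c\ell}$ per pair therefore sum to at most $\delta$.

**Known Levels:** Split a sample of size $n\ge\ell$ into $\ell$ groups of size $\lfloor n/\ell\rfloor$. By Chebyshev's and Hoeffding's inequalities, the median of the group means lies within $3R_i\sqrt{\ell/n}$ of $r_i$, except with probability $e^{-\ell/8}$. Take $\tilde r_i=r_i$ and $w_i=6R_i\sqrt\ell$. Once $T\ge Ch\ell$, we have $n_0\ge\ell$ and (12) is at most $T$.

**Top-$m$ with Unknown Levels:** Let $T\ge C(h+Kb(h))\ell$, so that $\varepsilon=2\ell/n_0$ satisfies $1/\varepsilon\ge144\,b(h)$. For each arm, spend $n_0$ preliminary pulls. Let $x_-$ and $x_+$ be the $\ell$-th smallest and $\ell$-th largest of these rewards.

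Apply Chernoff's inequality at the upper and lower population quantiles of orders $\varepsilon$ and $\varepsilon/4$. Except with probability $4e^{-\ell/6}$, a fresh reward $X$ satisfies
$$\mathbb P(X>x_+)\le\varepsilon,\qquad\mathbb P(X\ge x_+)\ge\varepsilon/4,$$
and the corresponding inequalities at $x_-$. Project all later rewards onto $[x_-,x_+]$. Let $\tilde r$ and $\tilde\sigma^2\le\sigma^2$ be their mean and variance.

Since $\mathbb P(X\le x_+)\ge1/2$, Chebyshev's inequality gives $r-x_+\le\sqrt2\sigma$. By (9) and (8),
$$\mathbb E(X-x_+)_+\le\frac R{\sqrt{f(1/\varepsilon)}}+\sqrt2\,\sigma\varepsilon\le\frac{3R}{\sqrt{144h}}\le\frac\Delta4.$$
The same bound holds for $\mathbb E(x_--X)_+$. The bias $r-\tilde r$ is the difference of these two nonnegative numbers, so $|\tilde r-r|\le\Delta/4$.

Put $d=x_+-x_-$. One endpoint is at least $d/2$ from $\tilde r$, and it carries mass at least $\varepsilon/4$. Hence $d^2\le8n_0\tilde\sigma^2/\ell$.

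Let $\hat v$ be the empirical variance, with divisor $n$, of $n\ge n_0$ projected rewards. The empirical Bernstein inequality [Audibert et al., 2009, Theorem 1] states that their average lies within
$$\sqrt{2\hat v\ell/n}+3d\ell/n$$
of $\tilde r$, except with probability $3e^{-\ell}$. Chernoff's inequality for the squared deviations from $\tilde r$ gives $\hat v\le2\tilde\sigma^2$, except with probability $e^{-\ell/24}$. The displayed radius is then at most $11\sigma\sqrt{\ell/n}$.

We may therefore take $w_i=22\sigma_i\sqrt\ell$. The preliminary pulls and (12) together use at most $T/2+Ch\ell\le T$ pulls. ∎

## 4 Examples

The first four examples evaluate the guarantees in familiar settings. The last two explain why the guarantees have the form they do. All six are analytical.

**Example-1 (Symmetric noise):** Suppose that each law is symmetric about its mean. Take $\mathbb EY=\Delta>0$ and a misleading $u$.

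The interval $[2\Delta-u,u]$, if nonempty, is symmetric about $\Delta$. It contributes a nonnegative amount to $\mathbb E[Y;|Y|\le u]$. Reflection about $\Delta$ sends the rest of $[-u,u]$ above $u$, so the rest has probability at most $\varepsilon(u)$. Since $\mathbb E[Y;|Y|\le u]<0$, Cauchy–Schwarz gives
$$\mathbb E[Y;|Y|\le u]^2\le\varepsilon(u)\,\mathbb E[Y^2;|Y|\le u].$$
Thus $V(\nu^u)\ge1/(2\varepsilon(u))$, and $\Gamma(h)\le3h$. TrimT attains the known-variance benchmark with no moment beyond the second.

**Example-2 (Moderate skew):** Suppose that every arm satisfies $(\mathbb E|X-r|^3)^2\le\kappa\sigma^6$, for an unknown $\kappa\ge1$. Consider a misleading level with $\varepsilon=\varepsilon(u)\le1/(64\kappa)$.

Hölder's inequality gives $\mathbb E[(X-r)^2;|Y|>u]\le\sigma^2/4$. So truncation moves the mean by at most $\sigma\sqrt\varepsilon$ and leaves a variance of at least $\sigma^2/2$. Because the mean crosses $\tau$, the new gap is at most $\sigma\sqrt\varepsilon$. Hence $V(\nu^u)\ge1/(2\varepsilon)$.

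Every other misleading level contributes at most $64\kappa K$ to $D$. Therefore
$$\Gamma(h)\le3h+64\kappa K.$$
The extra term does not depend on the gaps.

**Example-3 (Sub-Gaussian arms, no tuning):** Let $\Phi(x)=2^x-1$ and $a=4(1+R^2/\Delta^2)$. From $Y^2\le2(X-r)^2+2\Delta^2$ and Jensen's inequality,
$$\mathbb E\exp\Big(\frac{Y^2}{a^2\Delta^2}\Big)\le\exp\Big(\frac{2R^2+2\Delta^2}{a^2\Delta^2}\Big)=e^{1/(2a)}\le1+\frac1a.$$
By Theorem 1(b) and (11), TrimT with $\ell=0$ satisfies
$$\mathbb E[\mathcal L(T)]\le20K^2\exp\bigg(-\frac{cT}{H_\Phi+K\sqrt{H_\Phi\log(2H_\Phi)}}\bigg).$$
Theorem 3 shows that both terms in the denominator are necessary. Thus the free adaptation of APT to a common sub-Gaussian constant cannot extend to arm-specific constants.

For Gaussian arms with unknown variances, as in the simulations of Mukherjee et al. [2017], Example-1 improves the bound to $20K^2e^{-cT/H}$.

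**Example-4 (Rewards in $[0,1]$):** Suppose that each arm is uniform on a subinterval of $[0,1]$. Then $R_i\asymp\sigma_i$, so Examples 1 and 3 give loss at most $20K^2e^{-cT/H}$. Shrinking the rewards towards $\tau$ leaves this bound unchanged, while the complexities of AugUCB and EVT tend to infinity.

On other instances, a known range can make the EVT complexity smaller than $\Gamma$. For a given $\delta$, one can have the better of the two budgets up to constants. Run empirical Bernstein elimination on half of the budget and TrimT on the other half, and use the former's answer if it terminates.

**Example-5 (No scale-free sum works):** Let $\tau\in(0,1)$. Let $g(\nu)$ be any finite quantity that is unchanged when $Y$ is multiplied by a positive constant. Suppose that every budget $T\ge\sum_ig(\nu_i)\log(K/\delta)$ sufficed for loss $\delta$, for all $K$, all $\delta$ and all instances on $[0,1]$.

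Write $g_0$ for the value of $g$ on a constant arm below $\tau$, and $g_\varepsilon$ for its value on the law (10). Lemma 1 with $\delta\to0$ gives
$$(K-1)g_0+g_\varepsilon\ge K/(12\varepsilon).$$
Letting $K\to\infty$ and then $\varepsilon\to0$ forces $g_0=\infty$. So a valid scale-free complexity cannot be a sum over arms.

**Example-6 (Heavy tails require tuning):** The dependence of $\ell$ on $\delta$ cannot be removed in general, as in sub-Gaussian mean estimation [Devroye et al., 2016]. Take $K=1$ and $Y\in\{1,-M\}$, with $M\ge10$. Let the value $-M$ have probability $M^{-2}$ under $P$ and $2/M$ under $Q$.

The two means have opposite signs, $P$ has $\Gamma\le6$, and $\mathrm{KL}(Q,P)\le(2/M)\log(2M)$. By Stein's lemma, an algorithm whose loss tends to zero under $Q$ has error exponent at most $\mathrm{KL}(Q,P)$ under $P$. This tends to zero as $M$ grows. Hence no algorithm has loss at most $Ce^{-cT/\Gamma}$ for all budgets and all finite-variance instances.

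## 5 Conclusion

We have determined when estimated variances can stand in for known ones in the fixed-budget TBP. The obstruction is an arm whose rare rewards, if missed, leave it looking easy and on the wrong side of the threshold. The complexity $\Gamma$ measures this obstruction. TrimT attains $\Gamma$ with no information about the tails, and it is optimally adaptive on every truncation-closed family. The price is constant for symmetric or moderately skewed noise. It is polynomial in $K$ for the standard moment and sub-Gaussian classes, in thresholding as well as in best-arm and top-$m$ identification.

Two questions remain open. For constant $\delta$, our bounds differ by a factor $\log K$. For top-$m$ identification, we have the minimax rates but no analogue of Corollary 1.
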